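# Universal Learning from Finite-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agnostic PAC learning from random examples when the $d$ features are emitted by an unknown hidden Markov source. Learning such a source is as hard as learning parities with noise, even with a constant number of states. We show that classification does not inherit this difficulty. For every source with $q$ hidden states, our algorithm comes within $\epsilon$ of the best linear-threshold function in time $\exp(q^2\,\mathrm{poly}(\log d,1/\epsilon))$. No mixing, stationarity or non-degeneracy is assumed, and the labels are arbitrary. The result extends to constant-depth circuits over the features and several threshold functions. It also extends to all sources of low matrix rank, including those with no small hidden Markov realization. Moreover, the algorithm certifies its output: under any distribution, it either rejects or returns a near-optimal predictor. It builds hierarchical summaries of the features by shortening a code length, and then performs $\mathcal L_1$ regression in a Fourier expansion adapted to these summaries.

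**Keywords:** Agnostic PAC Learning, Hidden Markov Sources, Fourier Expansion, Linear-Threshold Functions, Testable Learning

## 1. Introduction

In the agnostic PAC model (Valiant, 1984; Kearns et al., 1994b), a learner receives $n$ IID samples from an unknown distribution $P_{\mathbf XY}$ on $\{-1,1\}^d\times\{-1,1\}$. For a target class $\mathcal C$, it must output, with probability $1-\delta$, a predictor whose misclassification probability is at most $\mathsf P_{opt}+\epsilon$, where
$$\mathsf P_{opt}\triangleq\min_{f\in\mathcal C}\mathbb P\{Y\neq f(\mathbf X)\}.$$
Without a restriction on $P_{\mathbf X}$, this is intractable under lattice assumptions already for linear-threshold functions (Tiegel, 2023).

Heidari, Shamir and Szpankowski (2020) borrow the language of data compression to describe such restrictions. They call a learner *universal* for a family of sources if it attains $\mathsf P_{opt}$ under each member without knowing its statistics. They give a Fourier-based learner for juntas that is universal for memoryless sources, and they name threshold functions and $AC^0$ as further targets. Their model of universality is the Lempel–Ziv algorithm, which handles finite-state sources as well as memoryless ones. We ask whether efficient learning can do the same.

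The natural plan is to estimate the source and then use a Fourier expansion suited to it. This plan fails because two hidden states suffice to append a noisy parity of an unknown set of features, so estimating the source would solve the noisy parity problem (Kearns et al., 1994a; Mossel and Roch, 2006). A universal learner must therefore cope with dependencies that it cannot find.

More precisely, let $\mathbb T$ be the binary tree of intervals obtained by repeatedly halving $[d]$. Its leaves are the features and its height is $h=\lceil\log d\rceil$.

**Definition 1 (Rank of a source)** *A distribution $P_{\mathbf X}$ has rank at most $r$ if, for every node $v$ of $\mathbb T$, the matrix $\big[\mathbb P\{X^v=a,\ X^{[d]\setminus v}=b\}\big]_{a,b}$ has rank at most $r$.*

A hidden Markov source with $q$ states has rank at most $q^2$, even if its parameters change with the position. This is because the states at the two ends of an interval make its inside independent of its outside. A mixture of $q$ product distributions has rank at most $q$. Any distribution of the form $\alpha^\top A_1(x_1)\cdots A_d(x_d)\beta$ with complex $q\times q$ matrices has rank at most $q^2$. This covers local measurements of quantum matrix product states.

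Our target class $\mathcal C(s,t,k)$ consists of the unbounded fan-in AND/OR/NOT circuits of size $s$ and depth $t\ge1$ whose inputs are the features and $k$ arbitrary linear-threshold functions. It contains single threshold functions, their intersections, and, for $k=0$, the class $AC^0$.

### 1.1 Summary of Contributions and Approach

We prove that $\mathcal C(s,t,k)$ is agnostically learnable under all sources of rank $r$ in time
$$\exp\Big(r\cdot\big(\log(sd/\epsilon)+k/\epsilon\big)^{O(t)}\Big)$$
(Theorem 5). For circuits of polynomial size and constant depth, this is quasi-polynomial whenever $r$, $k$ and $1/\epsilon$ are polylogarithmic in $d$. To our knowledge, no quasi-polynomial algorithm using only random examples was known even for one threshold function and a constant number of hidden states. Table 1 gives a comparison.

Table 1: Learning from random examples. All rows but the fourth are agnostic.

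| Approach | Source | Target | Time |
|---|---|---|---|
| Heidari et al. (2020) | product | $k$-junta | $O(nk(2d)^k)$ |
| Blais et al. (2010) | product | one threshold | $d^{\mathrm{poly}(1/\epsilon)}$ |
| Chandrasekaran et al. (2026) | high-temperature Ising, fully observed | one threshold | $d^{\tilde O(1/\epsilon^2)}$ |
| Alman et al. (2026) | arbitrary | $k$ thresholds, no noise | $\mathrm{poly}(2^{\sqrt d(\log d)^{O(k)}},1/\epsilon)$ |
| **This work** | **any $q$-state hidden Markov** | **$k$ thresholds** | $\exp(q^2\,\mathrm{poly}(k,\log d,1/\epsilon))$ |

**A Fourier Framework.** We attach to each interval a *summary*, computed from the summaries of its two halves. The summaries define a tree-structured model of the data. This model has an orthogonal expansion whose concentration properties do not depend on how many values the summaries take.

**Feature Construction.** We ask only that the model agree with the data on the summaries of every small subtree. Any disagreement yields new summaries and a shorter code for the data. Low rank lets us quantize these summaries at almost no cost, so their alphabets do not grow from round to round. The final model may still be far from the source in total variation.

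**Certified Universal Learning.** We show that agreement on small subtrees suffices for learning, whatever the source. For threshold functions, the obstacle is that a linear form can fluctuate at very different scales in different parts of the space. We select the scale with a small circuit and approximate the sign by a polynomial at that scale.

Our algorithm needs the order of the features. We leave open whether one threshold function can be learned in polynomial time for fixed $q$ and $\epsilon$, and whether the factor $r$ in the exponent can be replaced by $\mathrm{polylog}\,r$.

### 1.2 Related Approaches

**Polynomial Regression.** The low-degree algorithm (Linial et al., 1993) and its agnostic $\mathcal L_1$ version (Kalai et al., 2008) were extended to arbitrary product distributions and their mixtures by Blais et al. (2010). We use their reduction from product spaces to the uniform cube. Following Kanade and Mossel (2015), recent work treats graphical models under mixing or local sampling conditions (Chandrasekaran et al., 2026; Feng et al., 2026). Finite-state sources need not satisfy these conditions.

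**Learning the Source.** Hidden Markov models can be learned under non-degeneracy conditions (Mossel and Roch, 2006; Hsu et al., 2012), and low-rank sources can be learned with conditional queries (Liu and Moitra, 2025). We assume neither.

**Moment Matching.** Testable learning is due to Rubinfeld and Vasilyan (2023). Gollakota et al. (2023) obtain it by comparing the moments of the data with those of a fixed reference distribution. Our reference distribution is built from the data. Our analysis adapts the argument of Braverman (2010) for circuits, and it builds on the use of univariate sign approximations by Diakonikolas et al. (2010).

**Hierarchical Representations.** Our code length is, up to sign and an additive constant, a case of the total-correlation objective of Ver Steeg and Galstyan (2015). The quantization step is a form of the information bottleneck (Tishby et al., 1999). Updating a model until a family of tests is passed is also the method of Trevisan et al. (2009). What we add is the bound on the alphabets and the consequence for prediction.

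**Notation:** The children of an internal node $v$ are $v0$ and $v1$. We write $X^v$ for the features in $v$, and $S_F=(S_u)_{u\in F}$. Logarithms are binary and entropies are in nats. Circuit size counts inputs and gates. We assume $d,s\ge2$ and $\epsilon,\delta,\eta\in(0,1/2]$. The symbols $C,C_1,\dots$ denote absolute constants. Published results that we use are stated in Appendix A.

## 2. A Fourier Framework on a Tree

An *encoder* assigns to each node $v$ a finite-valued function $S_v$ of $x^v$, called its summary. At a leaf, $S_i=x_i$. At an internal node, $S_v=\phi_v(S_{v0},S_{v1})$ for some table $\phi_v$. The root summary is constant.

Fix an encoder and an arbitrary distribution $\mu$ on $\{-1,1\}^d$. The *model* $\nu$ generates summaries from the root downward, drawing $(S_{v0},S_{v1})$ from its conditional law under $\mu$ given $S_v$. Thus
$$\nu(\mathbf x)=\prod_{v\text{ internal}}\mu\big(S_{v0}(\mathbf x),S_{v1}(\mathbf x)\mid S_v(\mathbf x)\big).$$
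The support $\Omega$ of $\nu$ contains that of $\mu$. Pointwise statements about approximations below refer to $\Omega$.

A *pattern* $T$ is a set of internal nodes closed under taking ancestors. Its *frontier* $\partial T$ consists of the children of its nodes that lie outside $T$. The frontier of the empty pattern is the root. Every frontier partitions $[d]$ into $|T|+1$ intervals. By the Catalan bound, at most $4^m$ patterns have size at most $m$. The construction gives the following property.

> **(M)** Under $\nu$, given $S_{\partial T}$, the blocks $X^u$, $u\in\partial T$, are independent, and the law of $X^u$ depends only on $S_u$.

Let $\mu_T$ and $\nu_T$ be the laws of $S_{\partial T}$ under $\mu$ and $\nu$. The law $\nu_T$ is the product above restricted to $v\in T$.

**Definition 2 (Consistency)** *The encoder is $m$-consistent for $\mu$ if $\|\mu_T-\nu_T\|_1\le4^{-m}$ for every pattern with $|T|\le m$.*

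**Definition 3 (Tree polynomial)** *A tree polynomial of complexity $c$ is a function*
$$p=\sum_{|T|\le c}p_T(S_{\partial T}),\qquad\text{with}\quad\sum_T\|p_T\|_\infty\le2^c.$$

Complexities add under multiplication, since $S_{\partial(T\cup T')}$ determines both $S_{\partial T}$ and $S_{\partial T'}$. If the encoder is $m$-consistent, every $p$ of complexity $m$ satisfies
$$|\mathbb E_\mu p-\mathbb E_\nu p|\le2^{-m}.\tag{1}$$
A *local bit* is a Boolean function of $(S_{v0},S_{v1})$ for some $v$. It has complexity $h$, as witnessed by the path from the root to $v$. Every feature is a local bit.

**The Fourier expansion under the model:** For an internal node $v$, let $\mathsf E_vf=\mathbb E_\nu[f\mid S_v,X^{[d]\setminus v}]$. This orthogonal projection on $L^2(\nu)$ resamples the block $v$ given its summary. For disjoint nodes these projections commute by (M). If $u$ is below $v$, then $\mathsf E_u\mathsf E_v=\mathsf E_v\mathsf E_u=\mathsf E_v$. Hence the operators
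$$\Pi_T=\prod_{v\in T}(I-\mathsf E_v)\prod_{v\notin T}\mathsf E_v$$
are mutually orthogonal projections that sum to $I$, and $\Pi_T=0$ unless $T$ is a pattern.

The component $\Pi_Tf$ is a function of $S_{\partial T}$, bounded by $2^{|T|}\|f\|_\infty$. Therefore, if $|f|\le1$, the truncation $\sum_{|T|\le j}\Pi_Tf$ has complexity $3j$.

**Proposition 4** *Let $A$ be a $\{0,1\}$-valued circuit of size $s$ and depth $t$ over local bits. There is a tree polynomial $\tilde A$ of complexity $(\log sd)^{O(t)}\log(1/\eta)$ with $\|A-\tilde A\|_{L^2(\nu)}\le\eta$.*

**Proof** Let $F_\ell$ be the set of internal nodes at depth $\ell$, and let $T_\ell=F_0\cup\dots\cup F_{\ell-1}$. Draw $S_{\partial T_\ell}$ from $\nu$. Then draw two conditionally independent copies of each block in $F_\ell$. For $b\in\{-1,1\}^{F_\ell}$, let $g(b)$ be the value of $A$ on the copies selected by $b$.

Each local bit is now a constant or a literal in $b$. Thus $g$ is a circuit of size $s$ and depth $t$ on the uniform cube. Flipping each bit of $b$ with probability $(1-\rho)/2$ resamples each block with that probability. Consequently,
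$$\mathbb E\sum_{\mathcal S\subseteq F_\ell}\hat g(\mathcal S)^2\rho^{|\mathcal S|}
=\Big\langle A,\prod_{v\in F_\ell}\Big(\tfrac{1+\rho}2I+\tfrac{1-\rho}2\mathsf E_v\Big)A\Big\rangle
=\sum_T\Big(\tfrac{1+\rho}2\Big)^{|T\cap F_\ell|}\|\Pi_TA\|_2^2.$$
Sum the coefficients of $\rho^i$ over $i\ge j$. On the left, Fact 1 bounds this sum. On the right, each $T$ with $|T\cap F_\ell|\ge2j$ contributes at least $\frac12\|\Pi_TA\|_2^2$. A pattern of size above $2jh$ meets some $F_\ell$ in at least $2j$ nodes, so
$$\sum_{|T|>2jh}\|\Pi_TA\|_2^2\le4h\cdot2^{-j/(C\log s)^t}.$$
Take $j=\lceil(C\log s)^t\log(4h/\eta^2)\rceil$ and truncate at size $2jh$. ■

No alphabet size appears in this bound. This lets us choose $m$ first and the alphabets afterwards.

## 3. Fourier-Based Learning Algorithm

Given $r\le d$ (for larger $r$ the stated running time exceeds $2^d$), set
$$m=\big\lceil(\log(sd/\epsilon)+k/\epsilon)^{C_0t}\big\rceil,\qquad\tau=2^{-10m},\qquad Q=(2/\tau)^r,\tag{2}$$
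where $C_0$ is a sufficiently large constant. In the algorithm, $\mu$ is the *empirical* distribution of the features and $\nu$ is the model of the current encoder.

**Algorithm 1** Learning with hierarchical summaries

*Input:* Training samples $\{(\mathbf x(i),y(i)),\ i\in[n]\}$.

**procedure** FEATURE CONSTRUCTION

1. Make every table $\phi_v$ constant.
2. While some pattern $T$ with $|T|\le m$ has $\|\mu_T-\nu_T\|_1>4^{-m}$, set $F=\partial T$ and process the non-root nodes $v\in T$, children before parents:
   - Let $U=(S_{v0},S_{v1})$ and $W=S_{F\setminus\{v0,v1\}}$.
   - Replace $\phi_v$ by the quantizer of $U$ with respect to $W$ (Section 3.1). If it has more than $Q$ values, **reject**.
   - Replace $v0,v1$ by $v$ in $F$.

**procedure** PREDICTOR

3. Find $\hat p$ minimizing $\sum_i|y(i)-p(\mathbf x(i))|$ over the span of the indicators $\mathbb 1\{S_{\partial T}=a\}$, $|T|\le m$.
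4. Return $\hat g=\mathsf{sign}[\hat p-\theta]$, with $\theta\in[-1,1]$ minimizing the training error.

**Theorem 5** *With $n=2^{O(rm^2)}\log(1/\delta)$ samples, Algorithm 1 runs in time polynomial in $n$ and has the following guarantees for the class $\mathcal C(s,t,k)$.*

*(i) For every $P_{\mathbf XY}$, with probability at least $1-\delta$, it either rejects or returns $\hat g$ with $\mathbb P\{Y\ne\hat g(\mathbf X)\}\le\mathsf P_{opt}+\epsilon$.*

*(ii) If $P_{\mathbf X}$ has rank at most $r$, then with probability at least $1-\delta$ it returns such a $\hat g$.*

By (i), the rank need not be known. One can try $r=1,2,\dots$ with confidence parameter $\delta/d$ and stop at the first output.

### 3.1 The Quantization Process in Algorithm 1

Call a value $u$ of $U$ *frequent* if $\mu(U=u)\ge\tau/Q^2$. Its *row* is the conditional law $\mu(W=\cdot\mid U=u)$. Greedily select a maximal set of frequent values, called *centers*, whose rows are pairwise more than $4\tau$ apart in $\ell_1$. The quantizer $\phi$ maps each frequent value to a center whose row is within $4\tau$ of its own. All other values go to one extra symbol.

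**Lemma 1** *Every quantizer computed by the algorithm satisfies $I_\mu(U;W\mid\phi(U))\le16^{-m}/(4m)$.*

**Proof** The quantity equals $H(W\mid\phi(U))-H(W\mid U)$, and $W$ takes at most $Q^m$ values. Since $U$ takes at most $Q^2$ values, the extra symbol has mass at most $\tau$. It contributes at most $\tau\ln Q^m$.

In every other cell, each row is within $8\tau$ of the cell's average row. By continuity of entropy (Cover and Thomas, 2006, Theorem 17.3.3), these cells contribute at most $8\tau\ln(Q^m/(8\tau))$ in total.

Using $\ln Q\le8rm$ and $r\le d\le2^m$, the sum is at most $128m^22^{-9m}$. This is at most $16^{-m}/(4m)$ for $m\ge3$. ■

## 4. Extensions from the Model to the Data

Proposition 4 concerns circuits under $\nu$. In this section we pass to threshold functions and to $\mu$. Here $\mu$ is arbitrary, and rank plays no role.

A *mixed polynomial of order $(t,c)$* is a sum of at most $2^c$ terms $A_ip_i$. Each $A_i$ is a $\{0,1\}$-valued circuit over local bits, of depth at most $t$ and size at most $2^c$. Each $p_i$ is a tree polynomial of complexity $c$. The next two lemmas are proved in Appendices B and C.

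**Lemma 2** *Let $g$ be a mixed polynomial of order $(t,c)$. Suppose the encoder is $m$-consistent with $m\ge(c+\log(d/\eta))^{Ct}$. Then some tree polynomial $p$ of complexity $m$ satisfies $\mathbb E_\mu|g-p|\le\eta$ and $\mathbb E_\nu|g-p|\le\eta$. In particular, $|\mathbb E_\mu g-\mathbb E_\nu g|\le3\eta$.*

**Lemma 3** *For every linear-threshold function $f$ and every $k\ge1$, there are mixed polynomials $g,e$ of order $(O(1),\mathrm{poly}(kh/\eta))$ such that $\mathbb E_\nu e\le\eta$ and, pointwise,*
$$|f-g|\le e,\qquad|g|^k\le\max\{1,e\}.$$

The error bound $e$ is itself a mixed polynomial, so Lemma 2 carries its expectation from $\nu$ to $\mu$.

**Theorem 6** *Let $m$ be as in (2), and suppose the encoder is $m$-consistent for $\mu$. Then every $f\in\mathcal C(s,t,k)$ has a tree polynomial $p$ of complexity $m$ with $\mathbb E_\mu|f-p|\le\epsilon$.*

**Proof** For $k=0$, apply Lemma 2 directly. Otherwise, let $f_1,\dots,f_k$ be the threshold inputs. For $b\in\{-1,1\}^k$, let $f_b$ be the $\pm1$-valued circuit obtained by fixing them to $b$. Take $g_j,e_j$ from Lemma 3 for $f_j$, with $\eta=\epsilon/(8k)$, and define
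$$G=\sum_bf_b\prod_{j=1}^k\frac{1+b_jg_j}2,\qquad e=2\sum_je_j.$$
Both are mixed polynomials of order $(t+O(1),\ \mathrm{poly}(kh/\epsilon)+O(\log s))$.

We claim that $|f-G|\le e$. A multilinear function bounded by one on $[-1,1]^k$ is 1-Lipschitz in each coordinate. So if all $|g_j|\le1$, then $|f-G|\le\sum_je_j$. Otherwise, choose $j$ maximizing $|g_j|$. Then $|f-G|\le1+|g_j|^k\le2e_j$, which proves the claim.

Now apply Lemma 2 with $\eta=\epsilon/8$ to both $e$ and $G$. It gives $\mathbb E_\mu e\le\epsilon/4+3\epsilon/8$, and a tree polynomial $p$ with $\mathbb E_\mu|G-p|\le\epsilon/8$. ■

## 5. Theoretical Analysis

### 5.1 Steps for Proving Theorem 5

**Step 1 (Termination):** Consider the code length
$$\Lambda\triangleq-\mathbb E_\mu\ln\nu(\mathbf X)=\sum_{v\text{ internal}}\lambda_v,\qquad\lambda_v=H_\mu(S_{v0},S_{v1}\mid S_v).$$
It is non-negative and initially at most $d\ln2$. When a pattern $T$ is selected, Pinsker's inequality gives
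$$\sum_{v\in T}\lambda_v-H(S_{\partial T})=D(\mu_T\|\nu_T)>16^{-m}/2.\tag{3}$$
Nodes outside $T$ have no descendants in $T$. Hence their summaries and their terms $\lambda_v$ do not change during the round. Processing $v$ lowers $H(S_F)$ by
$$H(U,W)-H(S_v,W)=H(U\mid S_v,W)=\lambda_v^{new}-I(U;W\mid S_v).$$
The same identity holds at the root, where $W$ is empty. Altogether $H(S_F)$ falls from $H(S_{\partial T})$ to zero. By Lemma 1,
$$\sum_{v\in T}\lambda_v^{new}\le H(S_{\partial T})+16^{-m}/4.$$
Comparing with (3), each completed round lowers $\Lambda$ by at least $16^{-m}/4$. So, on every sample, at most $4d\cdot16^m$ rounds are completed.

Each round takes time $\mathrm{poly}(n,Q^m)$ in exact rational arithmetic. Line 3 is a linear program of size $\mathrm{poly}(n,Q^m)$. Finally, $Q^m=2^{O(rm^2)}$.

**Step 2 (Low-rank sources are not rejected):** There are at most $Q^{dQ^2}$ encoders with values in $[Q]$. Put $\zeta=\tau^2/(2Q^2)$. Apply Hoeffding's inequality and a union bound over these encoders, the patterns of size at most $m$, and all sets of frontier values. With $n=Q^{O(m)}\log(1/\delta)$, with probability $1-\delta/2$, every such $\mu_T$ is within $\zeta$ in $\ell_1$ of the true law of $S_{\partial T}$. Assume this event holds.

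At each quantization, $F$ is the frontier of the unprocessed part of $T$, so this estimate applies to $(U,W)$. Each frequent value therefore has positive true probability, and its row is within $2\zeta Q^2/\tau=\tau$ of its true row.

Now $U$ is a function of $X^v$ and $W$ is a function of $X^{[d]\setminus v}$. By Definition 1, the true rows lie in a linear space of dimension at most $r$. The true rows of the centers have norm one and are pairwise more than $2\tau$ apart. Within that space, the $\ell_1$ balls of radius $\tau$ around them are disjoint and lie in the ball of radius $1+\tau$. Comparing volumes, there are at most $(1+1/\tau)^r\le Q-1$ centers. Hence the algorithm does not reject.

**Step 3 (Accuracy of the predictor):** Let $P_{\mathbf XY}$ be arbitrary and let $f^*$ attain $\mathsf P_{opt}$. If the algorithm does not reject, its encoder is $m$-consistent for the empirical distribution. Theorem 6 gives $p$ in the span of line 3 with $\mathbb E_\mu|f^*-p|\le\epsilon$.

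We round as in Kalai et al. (2008). For uniform $\theta\in[-1,1]$, the probability that $\mathsf{sign}[z-\theta]\ne y$ is at most $|y-z|/2$. Writing $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for sample averages,
$$\hat{\mathbb P}\{Y\ne\hat g\}\le\tfrac12\hat{\mathbb E}|Y-\hat p|\le\tfrac12\hat{\mathbb E}|Y-p|\le\hat{\mathbb P}\{Y\ne f^*\}+\epsilon/2.$$
For a fixed encoder, the possible predictors have VC dimension at most $4^mQ^{m+1}+1$. Apply the VC bound and a union bound over encoders, noting that $d,1/\epsilon\le2^m$. With $n=Q^{O(m)}\log(1/\delta)$, with probability $1-\delta/2$, all these predictors and $f^*$ have training error within $\epsilon/4$ of their true error. This proves (i). Together with Step 2, it proves (ii). ■

# Appendices

## A. Facts from the Literature

**Fact 1** (Tal, 2017) *A Boolean circuit $g$ of size $s$ and depth $t$ on the uniform cube satisfies $\sum_{|\mathcal S|\ge j}\hat g(\mathcal S)^2\le2\cdot2^{-j/(C\log s)^t}$.*

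**Fact 2** (Braverman, 2010; stated in this form by Harsha and Srinivasan, 2016, Lemma 9) *For a circuit $A$ of size $s$ and depth $t$, there is a random pair $(\pi,\Xi)$ with the following properties. The real polynomial $\pi$ has degree at most $\Delta=(\log(s/\eta))^{O(t)}$, and $|\pi|\le2^\Delta$ on Boolean inputs. The circuit $\Xi$ has depth $t+3$ and size $\mathrm{poly}(s\log(1/\eta))$. For every input $z$, $\mathbb P\{\Xi(z)=1\}\le\eta$, and $\Xi(z)=0$ implies $\pi(z)=A(z)$.*

**Fact 3** (Stockmeyer, 1983; Ajtai and Ben-Or, 1984) *For every $\theta\ge1$, some circuit on $N$ bits, of depth $O(1)$ and size $\mathrm{poly}(N)$, accepts all inputs of weight at most $\theta$ and rejects all inputs of weight at least $2\theta$.*

**Fact 4** (Esseen, 1968) *Let $V_i$ be independent real random variables with independent copies $V_i'$. Every interval of length $\sigma$ contains $\sum_iV_i$ with probability at most $C\big(\sum_i\mathbb E\min\{1,(V_i-V_i')^2/\sigma^2\}\big)^{-1/2}$.*

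**Fact 5** (Muroga, 1971) *Every linear-threshold function is the sign of a nowhere-zero form $w_0+\sum_iw_ix_i$ on $\{-1,1\}^d$ with integer weights of magnitude $2^{O(d\log d)}$.*

**Fact 6** (Jackson and Chebyshev; see Rivlin, 1969) *A 1-Lipschitz function on $[-B,B]$ is uniformly within $O(B/D)$ of a polynomial of degree $D$. If $R$ has degree at most $D$ and $|R|\le1$ on $[-B,B]$, with $B\ge1$, then its coefficients have magnitude $2^{O(D)}$, and $|R(z)|\le(2|z|/B)^D$ for $|z|\ge B$.*

## B. Proof of Lemma 2

First consider a single circuit $A$ of size $s$ and depth $t$ over local bits. Apply Fact 2 with error $\eta^2$. By averaging, fix $(\pi,\Xi)$ with $\mathbb E_\mu\Xi+\mathbb E_\nu\Xi\le2\eta^2$.

In the parity basis, $\pi$ has at most $(s+1)^\Delta$ coefficients, each of magnitude at most $2^\Delta$. So it is a tree polynomial of complexity $O(\Delta\log sd)$. Proposition 4 gives $\tilde\Xi$ with $\|\Xi-\tilde\Xi\|_2\le\eta2^{-\Delta-1}$, where all norms are under $\nu$. Define
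$$p_1=\pi(1-\tilde\Xi),\quad p_0=(1-\pi)(1-\tilde\Xi),\quad a=1-(1-p_1)^2,\quad b=(1-p_0)^2.$$
These have complexity $(\log(sd/\eta))^{O(t)}$. We claim that, pointwise,
$$|A-a|\le b-a+2\Xi.\tag{4}$$
Note that $a\le1$ and $b\ge0$ everywhere. If $\Xi=0$ and $A=0$, then $a=0$. If $\Xi=0$ and $A=1$, then $b=1$. If $\Xi=1$, then $|A-a|\le2-a$. In each case (4) follows.

Since $\pi(1-\Xi)=A(1-\Xi)$, we have $p_1-A=\pi(\Xi-\tilde\Xi)-A\Xi$. Hence $\|p_1-A\|_2\le3\eta$, and likewise $\|p_0-(1-A)\|_2\le3\eta$. It follows that
$$\mathbb E_\nu(b-a)\le(\|A\|_2+3\eta)^2+(\|1-A\|_2+3\eta)^2-1\le21\eta.$$
For $m\ge(\log(sd/\eta))^{O(t)}$, inequalities (1) and (4) show that $\mathbb E_\mu|A-a|$ and $\mathbb E_\nu|A-a|$ are at most $21\eta+2^{-m}+4\eta^2\le24\eta$.

For $g=\sum_iA_ip_i$, apply this to each $A_i$ with $\eta4^{-c}/24$ in place of $\eta$, and set $p=\sum_ia_ip_i$. There are at most $2^c$ terms and $|p_i|\le2^c$, so both errors are at most $\eta$. The complexity of $p$ is $(c+\log(d/\eta))^{O(t)}$. The last assertion follows from (1). ■

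## C. Proof of Lemma 3

All probabilities in this appendix are under $\nu$. Write $f=\mathsf{sign}[L]$ with $L=w_0+\sum_iw_ix_i$ as in Fact 5, so that $|L|\ge1$. Let $\bar w=\sum_{i\ge0}|w_i|$ and $L_v=\sum_{i\in v}w_ix_i$. A *scale* is a power of two in $[1/4,\,8d\bar w]$. There are $N=O(d\log d)$ scales. Set $K=\lceil C_1h^3/\eta^2\rceil$ with $C_1$ sufficiently large.

**Decomposition at a fixed scale:** Fix a scale $\sigma$ and let $\kappa(z)=\max\{-1,\min\{1,z\}\}$. By continuity, we can choose $a_v=a_v(S_v)\in[-\bar w,\bar w]$ so that
$$Z_v=(L_v-a_v)/\sigma\quad\text{satisfies}\quad\mathbb E[\kappa(Z_v)\mid S_v]=0.$$
At a leaf, $Z_v=0$. Let $u_v=\mathbb E[\kappa(Z_v)^2\mid S_v]$. For internal $v$, define
$$\xi_v=Z_v-Z_{v0}-Z_{v1}=(a_{v0}+a_{v1}-a_v)/\sigma,\qquad y_v=\kappa(\xi_v).$$
The quantities $u_v,\xi_v,y_v$ are functions of $(S_{v0},S_{v1})$. Telescoping over the internal nodes gives
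$$L/\sigma=(w_0+a_{root})/\sigma+\sum_v\xi_v.\tag{5}$$
If $Z_v'$ is an independent copy of $Z_v$ given $S_v$, then
$$u_v=\tfrac12\mathbb E\big[(\kappa(Z_v)-\kappa(Z_v'))^2\mid S_v\big]\le2\,\mathbb E\big[\kappa(Z_v-Z_v')^2\mid S_v\big].\tag{6}$$

We claim that
$$\mathbb E[y_v^2\mid S_v]\le51u_v,\qquad\big|\mathbb E[y_v\mid S_v]\big|\le Cu_v.\tag{7}$$
Resampling the block $v0$ given its summary changes $Z_{v0}$ and $Z_v$ by the same amount, and it preserves the conditional law of $Z_v$. Since $|\kappa|$ is subadditive, (6) applied at $v0$ gives $\mathbb E[\kappa(Z_{v0})^2\mid S_v]\le8u_v$. The same holds for $v1$. The first bound now follows from
$$y_v^2\le3\big(\kappa(Z_v)^2+\kappa(Z_{v0})^2+\kappa(Z_{v1})^2\big).$$
For the second bound, note that
$$|\kappa(Z_v)-y_v-\kappa(Z_{v0})-\kappa(Z_{v1})|\le36\big(y_v^2+\kappa(Z_{v0})^2+\kappa(Z_{v1})^2\big).$$
Indeed, the left side is at most 4, and it vanishes if $|\xi_v|,|Z_{v0}|,|Z_{v1}|\le1/3$. The three $\kappa(Z)$ terms have conditional mean zero given $S_v$, which proves (7).

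We will also use the following consequence of the top-down construction of $\nu$. For non-negative functions $\psi_v$ of $(S_{v0},S_{v1})$,
$$\mathbb E[\psi_v\mid S_v]\le1\ \text{ for all }v\quad\Longrightarrow\quad\mathbb E\prod_v\psi_v\le1.\tag{8}$$

**Selecting the scale:** Define the energy $\mathcal E_\sigma=\sum_v(u_v+y_v^2)$. Represent each summand $z\in\{u_v,y_v^2\}$ by the local bits $\mathbb 1\{z\ge j/d\}$, $j\in[d]$. Their total weight lies between $d\mathcal E_\sigma-2d$ and $d\mathcal E_\sigma$. By Fact 3, a circuit of depth $O(1)$ and size $\mathrm{poly}(d)$ over local bits accepts when $\mathcal E_\sigma\le K$ and rejects when $\mathcal E_\sigma\ge3K$.

Let $\sigma^*(\mathbf x)$ be the least accepted scale. It exists because $\mathcal E_\sigma\le13d\bar w^2/\sigma^2\le1$ at the largest scale. At scale $\sigma^*$, put
$$M=\sum_vy_v,\qquad V=\{v:|\xi_v|>1\},\qquad J=\frac{w_0+a_{root}}{\sigma^*}+\sum_{v\in V}(\xi_v-y_v).$$
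Then $|V|\le3K$, and (5) gives $L/\sigma^*=J+M$.

**Bounding the moments of $M$:** We use the inequality $e^{z-z^2/2}\le1+z+z^2/2$, familiar from self-normalized martingale bounds (Bercu and Touati, 2008). It holds because the derivative of $\ln(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. Together with (7), it shows that (8) applies at each fixed scale to
$$\psi_v=\exp\big(\lambda y_v-\lambda^2y_v^2/2-C(|\lambda|+\lambda^2)u_v\big).$$
Since $\mathcal E_{\sigma^*}\le3K$, summing over the scales gives $\mathbb Ee^{\lambda M}\le Ne^{O(K(|\lambda|+\lambda^2))}$.

For an integer $j\ge K\ge\ln N$, take $\lambda=\pm\sqrt{j/K}$ and use $M^{2j}\le(2j/|\lambda|)^{2j}e^{|\lambda M|}$. This yields
$$\mathbb EM^{2j}\le(C_2jK)^j.\tag{9}$$

**Anti-concentration at the selected scale:** We show that
$$\mathbb P\{|L|\le3\sigma^*\}\le\eta.\tag{10}$$
By (7) and the bound $e^z\le1+2z$ on $[0,1]$, we may apply (8) to $\psi_v=\exp(y_v^2-102u_v)$. Thus $\mathbb E\exp(\mathcal E_\sigma-103\sum_vu_v)\le1$. Outside an event of probability $Ne^{-K/2}$, every scale with $\mathcal E_\sigma>K$ therefore has $\sum_vu_v>K/206$. For such a scale, some depth $\ell$ satisfies
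$$\sum_{v\in F_\ell}u_v>\frac K{206h},\tag{11}$$
with $F_\ell$ and $T_\ell$ as in the proof of Proposition 4.

Suppose $|L|\le3\sigma^*$. Then $\sigma^*>1/4$, so $\sigma^*/2$ is a scale. It was rejected, so its energy exceeds $K$. Outside the exceptional event, it follows that $|L|\le6\sigma_\ell$ for some $\ell$, where $\sigma_\ell$ is the largest scale satisfying (11).

For fixed $\ell$, the existence and the value of $\sigma_\ell$ are determined by $S_{\partial T_\ell}$. Given these summaries, $L$ is a constant plus the independent terms $L_v$, $v\in F_\ell$. By (6), (11) and Fact 4, the conditional probability that $|L|\le6\sigma_\ell$ is $O(\sqrt{h/K})$. The total probability is therefore $O(h^{3/2}/\sqrt K)+Ne^{-K/2}\le\eta$, which proves (10).

**Constructing $g$ and $e$:** Let $B=C_3kK/\eta\ge12$. Fact 6 and a rescaling give a polynomial $R$ of degree at most $D=\lceil CB/\eta\rceil$ with $|R|\le1$ and $|R-\kappa|\le\eta$ on $[-B,B]$. Let $\bar J$ be $J$ clipped to $[-B/2,B/2]$, and let $Z=\bar J+M$. Define
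$$g=R(Z),\quad\Theta=\big(R(Z+2)-R(Z-2)\big)^2,\quad\Gamma=(8M/B)^{2kD},\quad e=\eta+2\Theta+2\Gamma.$$

The pair $(\sigma^*,V)$ takes at most $Nd^{3K}$ values. The indicator of each value is a circuit of depth $O(1)$ and size $\mathrm{poly}(d)$ over local bits. For a fixed value, $\bar J$ is a bounded function of $S_{\partial T}$, where $T$ consists of $V$ and its ancestors, so $|T|\le3Kh$. Hence on this event $M$ and $Z$ agree with tree polynomials of complexity $O(Kh+\log B)$. It follows that $g$ and $e$ are mixed polynomials of order $(O(1),\mathrm{poly}(kh/\eta))$.

*Case $|M|\le B/4$.* Here $|Z|+2\le B$, so $|g|\le1$ and $\Theta\le4$. Also $f=\mathsf{sign}[Z]$, whether or not $J$ was clipped. If $|Z|\ge1$, then $|f-g|\le\eta$. If $|Z|<1$, then $\Theta\ge(2-2\eta)^2\ge1$. In both cases $|f-g|\le e$.

Further, $|Z|\ge3$ implies $\Theta\le4\eta^2$. If instead $|Z|<3$, then $J$ was not clipped, so $|L|<3\sigma^*$.

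*Case $|M|>B/4$.* Here $|Z|+2\le4|M|$. By Fact 6, $|R|\le(8|M|/B)^D$ at $Z$ and at $Z\pm2$. Therefore $|g|^k\le\Gamma$, $|f-g|\le2\Gamma$ and $\Theta\le4\Gamma$.

The two cases prove the pointwise claims. They also give
$$\mathbb Ee\le\eta+8\eta^2+8\,\mathbb P\{|L|\le3\sigma^*\}+10\,\mathbb E\Gamma.$$
By (9), $\mathbb E\Gamma\le(64C_2kDK/B^2)^{kD}\le2^{-kD}\le\eta$ when $C_3$ is large enough. With (10), we obtain $\mathbb Ee\le23\eta$. Replacing $\eta$ by $\eta/23$ completes the proof. ■
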